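# Joint Learning of Linear Dynamical Systems: State Growth Is a Second-Order Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $M$ linear time-invariant systems of dimension $d$, each observed for $T$ steps, whose transition matrices lie in an unknown subspace of dimension $k$. The error bound of Modi, Faradonbeh, Tewari and Michailidis for this problem exceeds the parametric rate $k/T+kd^2/(MT)$ by a factor of at least $\log\kappa$, where $\kappa$ measures the growth of the states. This factor can be of order $d\log T$. We construct an estimator for which growth enters only at order $T^{-2}$. With many systems and $k\le d$, its squared error per system is of order $k/T+(k\log\kappa/T)^2$, and we prove a matching lower bound. We also treat trajectories shorter than the dimension, and give a polynomial-time estimator for which the cost of misspecification is multiplied by a constant instead of by $\kappa$.

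*Keywords:* multiple linear systems; finite-time identification; minimax rates; unit roots.

## 1. Introduction

Finite-time identification of one linear time-invariant (LTI) system is well studied [2–4]. When several related systems are observed, their trajectories can be pooled. Modi et al. [1] analyze the case where all transition matrices are linear combinations of $k$ unknown matrices. For normalized noise, a fixed confidence level and $T\gtrsim d\log\kappa$, their main result [1, Theorem 2] bounds the average squared Frobenius error of joint least squares by a multiple of

$$
\frac{k\log\kappa}{T}+\frac{kd^2\log(\kappa dT)}{MT}. \tag{1}
$$

Here $\kappa$ bounds the condition numbers of the sample covariance matrices. A Jordan block of size $l$ at a unit root gives $\log\kappa$ of order $l\log T$, and [1] regards the effect of such blocks as unavoidable for every estimator. Under misspecification, their bound contains the factor $\kappa$ itself.

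For independent observations, learning a shared subspace is increasingly well understood [5–7]. For dependent data, Zhang et al. give an efficient algorithm [8] and guarantees with few samples per task [9]. Both works concern a shared feature map and assume mixing, which excludes unit roots. Chen et al. [10] propose a nuclear-norm method for the shared-basis model, without an error bound. Tu et al. [11] study many trajectories of one system. To our knowledge, (1) is the best available bound in the generality of [1].

Our contributions are as follows.

- Theorem 1 removes both logarithms from the leading term of (1). Its bound is never worse than (1), up to a constant, and it needs trajectories of the same length.
- Theorem 2 reduces the required length from $d\log\kappa$ to $k\log\kappa$, apart from a small set of systems.
- Theorem 3 shows that the leading term is optimal. For many systems and $k\le d$, so is the second-order term.
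- Theorem 4 gives a polynomial-time estimator without the factor $\kappa$ on misspecification, at the price of a larger second-order term.

Our estimators regress residuals on residuals, an idea from semiparametric statistics [12, 13]. Lag augmentation and estimated innovations serve a related purpose in asymptotic inference for autoregressions [14–16]. The first stage uses pairwise comparisons in the spirit of Birgé [17]. Its analysis builds on the subspace covers and martingale mixtures of [1, 5, 18, 19]. The lower bound uses the classical reflection of autoregressive roots across the unit circle [20].

Section 2 states the model, and Sections 3 and 4 present the results. Sections 5–8 contain the proofs, Section 9 collects standard inequalities, and Section 10 concludes.

**Notation.** A prime denotes transposition, $\|\cdot\|$ is the Euclidean or spectral norm, and $\langle P,Q\rangle=\operatorname{tr}(P'Q)$. If $W$ has $T$ columns, $W^-$ and $W^+$ consist of its first and last $T-1$ columns. We write $y_+=\max\{y,0\}$. The constants $c_i$, and those hidden by $\lesssim$ and $O(\cdot)$, are universal. The constant $c_0$ is chosen last and is sufficiently large.

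## 2. Problem Formulation

For $m=1,\dots,M$, we observe $x_m(0),\dots,x_m(T)\in\mathbb R^d$, where

$$
x_m(t+1)=A_mx_m(t)+\eta_m(t+1).
$$

Put $X_m=[x_m(0),\dots,x_m(T-1)]$, $Y_m=[x_m(1),\dots,x_m(T)]$ and $E_m=[\eta_m(1),\dots,\eta_m(T)]$, so that $Y_m=A_mX_m+E_m$. Let $\mathcal F_t$ be generated by the initial states and the noise up to time $t$.

**Assumption 1 (Noise).** Given $\mathcal F_{t-1}$, the vectors $\eta_1(t),\dots,\eta_M(t)$ are independent, have mean zero and unknown covariance $C\succ0$, and satisfy $\mathbb E[e^{\langle v,\eta_m(t)\rangle}\mid\mathcal F_{t-1}]\le e^{\sigma^2\|v\|^2/2}$ for all $v$.

This is the noise condition of [1], with independence across systems made explicit. Some such condition is needed there too, since $M$ copies of one trajectory carry no extra information. Set $\lambda=\lambda_{\min}(C)$ and $\nu=\sigma^2/\lambda$. Since $C\preceq\sigma^2I$, we have $\nu\ge1$.

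**Assumption 2 (Shared basis).** The tuple $\Theta^*=(A_1,\dots,A_M)$ belongs to $\mathcal R_k$, the set of tuples whose span has dimension at most $k$.

**Assumption 3 (Growth).** For given $\kappa\ge e\nu$ and $\delta\in(0,1/4)$, the event

$$
\mathcal G=\{\|X_m\|^2\le\kappa\lambda T\text{ and }\|E_m\|^2\le\kappa\lambda T\text{ for all }m\}
$$

has probability at least $1-\delta$.

In [1], the spectral radii are at most $1+\rho/T$ for a fixed $\rho$. The covariance bounds of that paper then give Assumption 3 with its $\kappa$, up to a constant factor. We impose no spectral condition. Indeed, let $J=\max_m\sum_{t=0}^{T-1}\|A_m^t\|$. Unrolling the dynamics gives $\|X_m\|\le J(\|x_m(0)\|+\|E_m\|)$. For deterministic initial states, Markov's inequality for $\sum_m\|E_m\|_F^2$ therefore shows that one may always take

$$
\kappa=eJ^2\Big(\sqrt{\nu Md/\delta}+\max_m\|x_m(0)\|/\sqrt\lambda\Big)^2. \tag{2}
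$$

Throughout, we write

$$
\ell=\log\kappa,\qquad \bar\ell=\log(\kappa dT),\qquad u=\log(1/\delta),\qquad L=d\ell+\log(M/\delta),
$$

and $\operatorname{Err}=M^{-1}\sum_m\|\widehat A_m-A_m\|_F^2$.

## 3. Joint Learning of LTI Systems

Let $\mathcal L_m(B)=\|Y_m-BX_m\|_F^2$, with minimizer $A_m^{\rm LS}$. Put $s_0=c_1k\ell$ and $s=40\sigma^2s_0$. The estimator has two stages. The minimizers below exist on the events used in the proofs and are chosen measurably.

**Stage 1.** Let $\check\Theta$ minimize over $\mathcal R_k$ the function

$$
\mathcal J(\Theta)=\sup_{\Phi\in\mathcal R_k}\sum_m\big(\mathcal L_m(\Theta_m)-\mathcal L_m(\Phi_m)-s\big)_+. \tag{3}
$$

Without the positive part, this is joint least squares. The positive part prevents small gains on many systems from offsetting large errors on a few. Define $\bar A_m$ as the projection of $\check\Theta_m$, in the norm $B\mapsto\|BX_m\|_F$, onto the convex set

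$$
\{B:\|(B-A_m^{\rm LS})X_m\|\le2\sigma\sqrt{c_2L}\}.
$$

**Stage 2.** Form the one-step and two-step residuals, and the associated loss:

$$
Z_m=X_m^+-\bar A_mX_m^-,\quad \widetilde Y_m=Y_m^+-\bar A_m^2X_m^-,\quad \widetilde{\mathcal L}_m(B)=\|\widetilde Y_m-BZ_m\|_F^2. \tag{4}
$$

Let $(\widehat A_m)_m$ minimize $\sum_m\widetilde{\mathcal L}_m(\Theta_m)$ over $\mathcal R_k$.

With $G_m=A_m-\bar A_m$, the dynamics give

$$
Z_m=E_m^-+G_mX_m^-,\qquad \widetilde Y_m=A_mZ_m+E_m^++G_m\bar A_mX_m^-. \tag{5}
$$

Thus the new regressors are close to the noise vectors, which are well conditioned however fast the states grow.

**Theorem 1 (Estimation error).** Under Assumptions 1–3, if $T\ge c_0\nu^2L$, then with probability at least $1-4\delta$,

$$
\operatorname{Err}\lesssim\frac{\nu k}{T}\Big(1+\frac{d^2+u}{M}\Big)+\frac{\nu^2}{T^2}\Big(k\ell\min\{k\ell,L\}+\frac{kd^2\bar\ell L}{M}\Big). \tag{6}
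$$

In this notation, the bound of [1] is $(\nu/T)\big(k\ell+kd^2(\bar\ell+u)/M\big)$. The second term of (6) is at most that bound multiplied by $\nu L/T\le1$. Once also $T\ge\nu L\bar\ell$, the first term dominates, and it does not involve $\kappa$. For example, if $\nu=O(1)$ and a large unit-root block gives $\ell\asymp d\log T$, the bound improves by a factor of order $d\log T$.

For short trajectories, replace the positive part in (3) by the indicator of positivity, and take $\bar A_m=\check\Theta_m$ without projecting. In Stage 2, minimize the same counting criterion with the losses $\widetilde{\mathcal L}_m$ and the tolerance

$$
\tilde s=c_3\sigma^2\big(k+\log(1/\epsilon)+\nu k^2\ell^2/T\big).
$$

**Theorem 2 (Short trajectories).** Suppose Assumptions 1–3 hold, with $\kappa$ enlarged if necessary so that $\kappa\ge dT$. Let $1/\kappa\le\epsilon\le1/2$ and $T\ge c_0\nu^2k\ell$. With probability at least $1-3\delta$, all but $O(\epsilon M+d^2\ell+u)$ systems satisfy

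$$
\|\widehat A_m-A_m\|_F^2\lesssim\frac{\nu(k+\log(1/\epsilon))}{T}+\Big(\frac{\nu k\ell}{T}\Big)^2.
$$

Some exceptions are necessary when $T<d$, because Assumption 2 allows $k$ of the matrices to be arbitrary.

**Theorem 3 (Lower bounds).** Let $k\le\min\{M,d^2\}$, and fix any estimator. For each statement below, there is a model satisfying Assumption 2, with independent Gaussian noise and $I/2\preceq C\preceq I$, under which it holds with probability at least $1/40$.

(a) If $T\ge\min\{k,d\}$, at least $M/80$ systems have squared error $\gtrsim k/T$.

(b) If $T\ge d$, then $\operatorname{Err}\gtrsim kd^2/(MT)$.

(c) If $k\ge2$, $d\ge3$ and $1\le\rho\le T/(6\min\{k,d\})$, at least $M/2$ systems have squared error $\gtrsim(\rho\min\{k,d\}/T)^2$.

In (a) and (b), $\|A_m\|\le1/4$ and $x_m(0)=0$. In (c), the spectral radii are $1+\rho/T$, and (2) gives $\ell\lesssim\rho+\log(MdT/\delta)$.

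To compare the bounds, consider all models satisfying Assumptions 1–3 with $\nu\le2$, a small fixed $\delta$, and $\kappa$ above a universal constant. By (a) and (b), the minimax rate is $k/T+kd^2/(MT)$ whenever $T\gtrsim L\bar\ell$.

Next, let $2\le k\le d$, $d\ge3$ and $M\gtrsim d^2\ell$, and let $\ell$ exceed a large multiple of $\log(MdT)$. Taking $\rho$ to be a small multiple of $\ell$ in (c) shows that, for every $T$ covered by Theorem 1, the minimax rate is

$$
\frac kT+\Big(\frac{k\log\kappa}{T}\Big)^2. \tag{7}
$$

Theorem 2 extends (7) to $T\gtrsim k\ell$ when a small fixed fraction of the systems may be discarded.

## 4. Robustness to Misspecifications

We now drop Assumption 2 and set $\bar\zeta^2=\min_{\Theta\in\mathcal R_k}\sum_m\|A_m-\Theta_m\|_F^2$. In [1, Theorem 3], misspecification costs an additional $\kappa\bar\zeta^2/M$.

Use $\bar A_m=A_m^{\rm LS}$ in (4), and compute $\widetilde A_m=\widetilde Y_mZ_m'(Z_mZ_m')^{-1}$. Up to one boundary observation, this is the lag-augmented estimator of [14]. Stack the vectorized $\widetilde A_m$ as columns, and let $(\widehat A_m)_m$ be a best rank-$k$ approximation. The procedure needs only $2M$ linear regressions and one singular value decomposition.

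**Theorem 4.** (a) Under Assumptions 1 and 3, if $T\ge c_0\nu^2L$, then with probability at least $1-3\delta$ this estimator satisfies

$$
\operatorname{Err}\lesssim\frac{\nu k}{T}\Big(1+\frac{d^2+u}{M}\Big)+\frac{\bar\zeta^2}{M}+\frac{\nu^3dL^2}{T^2}.
$$

(b) Let $k=1$, $d\ge3$ and $T\ge6d$. For every estimator, there is a Gaussian model with $\nu\le2$, spectral radii $1+1/T$, $\ell\lesssim\log(MdT/\delta)$ and $\bar\zeta\le1/T$, under which $\operatorname{Err}\gtrsim d^2/T^2$ with probability at least $2/5$.

For $T\gtrsim\nu^2dL^2/k$, part (a) gives the parametric rate plus a constant multiple of the misspecification, even with unit roots. Part (b) shows that this is impossible for $k=1$ and $d\ll T\ll d^2$ when $M$ is large. With an exact shared basis, Theorem 1 reaches the parametric rate at lengths nearly linear in $d$ when $\ell$ is logarithmic.

## 5. Proof of Theorem 1

We omit the index $m$ on matrices when considering one system. Define

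$$
W_1=X,\qquad W_2=[0,X^-],\qquad W_3=[AX^-,0].
$$

The $t$-th column of each is $\mathcal F_{t-1}$-measurable. For $G\in\mathbb R^{d\times d}$, put

$$
\|G\|_C=\|GC^{1/2}\|_F,\qquad \|G\|_m^2=\|GX\|_F^2+\|GE\|_F^2+\lambda T\|G\|_F^2.
$$

Since $AX^-=X^+-E^-$, on $\mathcal G$ we have

$$
\|W_j\|^2\le4\kappa\lambda T,\qquad \|GW_j\|_F^2+\lambda T\|G\|_F^2\le2\|G\|_m^2\le6\kappa\lambda T\|G\|_F^2. \tag{8}
$$

### 5.1 A pooled martingale bound

In Sections 5 and 6, $U$ ranges over the subspaces of $\mathbb R^{d\times d}$ of dimension $\min\{3k,d^2\}$. Any three tuples in $\mathcal R_k$ have all their components in one such subspace. Define

$$
S_m(F,G,j)=\langle FE,GW_j\rangle/\sigma,\qquad \xi_m(U)=\sup\frac{S_m(F,G,j)^2}{\|G\|_m^2}.
$$

The supremum is over $j\le3$, nonzero $G\in U$, and $F$ that either equals $I$, or has $\|F\|_F=1$ with $F\in U$ or $F'\in U$.

**Lemma 1.** For sufficiently large $c_1$, the following holds on $\mathcal G$, outside an event of probability $\delta$. For all $U$,

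$$
\sum_m(\xi_m(U)-s_0)_+\le\Lambda:=c_1(kd^2\bar\ell+M/\kappa+u).
$$

*Proof.* Fix $U$, and take a $(8\sqrt{3\kappa})^{-1}$-net of its unit sphere. Let $\mathcal H$ consist of the triples $(F,G,j)$ in which $G$ is a net point and $F$ is $I$, a net point, or the transpose of one. Then $\log|\mathcal H|\lesssim k\ell$. For $h=(F,G,j)$, write $V_m(h)=\|GW_j\|_F^2$, and set

$$
\psi_m=\max_{h\in\mathcal H}\frac{S_m(h)^2}{V_m(h)+\lambda T}.
$$

Since $\|F\|\le1$, Proposition 2 gives, for any fixed $h_m\in\mathcal H$ and $\gamma_m\in\mathbb R$,

$$
\mathbb E\prod_m\exp\{\gamma_mS_m(h_m)-\gamma_m^2V_m(h_m)/2\}\le1.
$$

Average independently for each $m$ over a uniform $h_m$, and over $\gamma_m$ drawn from $N(0,1/(\lambda T))$ with probability $1/\kappa$ and set to zero otherwise. The $m$-th factor becomes

$$
1-\frac1\kappa+\frac1{\kappa|\mathcal H|}\sum_h\Big(1+\frac{V_m(h)}{\lambda T}\Big)^{-1/2}\exp\frac{S_m(h)^2}{2(V_m(h)+\lambda T)}.
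$$

By (8), on $\mathcal G$ this is at least $\exp\{-2/\kappa+(\psi_m-b_0)_+/2\}$, where $b_0=2\log(\kappa|\mathcal H|\sqrt{6\kappa})\lesssim k\ell$. Markov's inequality gives, on $\mathcal G$ and outside an event of probability $\delta_0$,

$$
\sum_m(\psi_m-b_0)_+\le4M/\kappa+2\log(1/\delta_0). \tag{9}
$$

Approximate $F$ and a unit $G$ by $F_0,G_0$ from the net, with $F_0=I$ if $F=I$. Then $\|G-G_0\|_m\le\|G\|_m/8$. Bilinearity and (8) give

$$
\sqrt{\xi_m(U)}\le\tfrac98\sqrt{2\psi_m}+\tfrac14\sqrt{\xi_m(U)},
$$

so $\xi_m(U)\le5\psi_m$.

It remains to let $U$ vary. Covering orthonormal bases in spectral norm yields a family $\mathcal U$ of at most $(3\kappa dT)^{3kd^2}$ subspaces with the following property. Each $U$ has a linear isometry $G\mapsto G_0$ onto some $U_0\in\mathcal U$ such that

$$
\|G-G_0\|_F\le\|G\|_F/(\kappa dT). \tag{10}
$$

For unit $G$, moving $F$ and $G$ in this way changes $S_m$ by at most $2\|E\|_F\|W_j\|/(\sigma\kappa dT)\le4\|G\|_m$. Also $\|G_0\|_m\le2\|G\|_m$. Hence $\xi_m(U)\le8\xi_m(U_0)+32$. Apply (9) to every $U_0\in\mathcal U$ with $\delta_0=\delta/|\mathcal U|$. ∎

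### 5.2 Two deterministic inequalities

Call a matrix $G$ *balanced* for system $m$ if

$$
\tfrac12T\|G\|_C^2\le\|GE^-\|_F^2\le\|GE\|_F^2\le2T\|G\|_C^2.
$$

**Lemma 2.** If $G$ is balanced and $|\langle GE,GW_3\rangle|\le\|G\|_m^2/40$, then $\|G\|_m^2\le10\|GX\|_F^2$. If also $G\in U$, then

$$
\mathcal L_m(A+G)-\mathcal L_m(A)\ge\|G\|_m^2/20-20\sigma^2\xi_m(U). \tag{11}
$$

*Proof.* Expanding $X^+=AX^-+E^-$ gives $\|GX\|_F^2\ge T\|G\|_C^2/2-\|G\|_m^2/20$. Therefore

$$
\|G\|_m^2\le\|GX\|_F^2+3T\|G\|_C^2\le7\|GX\|_F^2+0.3\|G\|_m^2,
$$

which proves the first claim. The left side of (11) equals $\|GX\|_F^2-2\langle E,GX\rangle$. It is thus at least $\|G\|_m^2/10-2\sigma\sqrt{\xi_m(U)}\|G\|_m$, and (11) follows. ∎

**Lemma 3.** Let $G=A-\bar A$, let $F$ be balanced, and let $0\le\beta\le T/(25\nu)$. Suppose that $\|GX\|\le\sigma\sqrt\beta$ and

$$
\max\{|\langle F'E,GW_2\rangle|,\ |\langle FE,GW_3\rangle|\}\le\sigma\sqrt\beta\,\|F\|_F\|G\|_m.
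$$

Then

$$
\widetilde{\mathcal L}_m(A+F)-\widetilde{\mathcal L}_m(A)\ge\frac T8\|F\|_C^2-2\langle E^+,FE^-\rangle-\frac{128\nu\beta}{T}\|G\|_m^2. \tag{12}
$$

*Proof.* Put $H=GX^-$. By (5),

$$
(\widetilde Y-AZ)Z'=E^+(E^-)'+R,\qquad R=EW_2'G'+GW_3E'+GAX^-H'-GHZ'. \tag{13}
$$

The left side of (12) is therefore $\|FZ\|_F^2-2\langle E^+,FE^-\rangle-2\langle F,R\rangle$. Since $\|H\|\le\sigma\sqrt\beta$,

$$
\|FZ\|_F\ge(2^{-1/2}-1/5)\sqrt T\|F\|_C\ge\tfrac12\sqrt T\|F\|_C\ge\tfrac12\sqrt{\lambda T}\|F\|_F.
$$

Because $\|GAX^-\|_F\le\sqrt2\|G\|_m$, the first three terms of $R$ contribute at most $(2+\sqrt2)\sigma\sqrt\beta\|F\|_F\|G\|_m$ to $|\langle F,R\rangle|$. The last contributes at most $\sigma\sqrt\beta\|G\|_F\|FZ\|_F$. Consequently,

$$
2|\langle F,R\rangle|\le16\sqrt{\nu\beta/T}\,\|G\|_m\|FZ\|_F\le\tfrac12\|FZ\|_F^2+128\nu\beta\|G\|_m^2/T. \qquad ∎
$$

### 5.3 Bounds for long trajectories

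Let $N_m=E_m^+(E_m^-)'C^{-1/2}$, and let $\mathbf N\in\mathbb R^{d^2\times M}$ have columns $\operatorname{vec}N_m$.

**Lemma 4.** Let $T\ge c_0\nu^2L$. On $\mathcal G$, outside an event of probability $2\delta$, the following hold for all $m$, $j$ and $G$, with a constant $c_2\ge1$.

(a) $\|T^{-1}C^{-1/2}QQ'C^{-1/2}-I\|\lesssim\nu\sqrt{L/T}$ for $Q\in\{E,E^-\}$. In particular, every matrix is balanced.

(b) $\|EW_j'G'\|_F\le\sigma\sqrt{c_2L}\|G\|_m$. In particular, Lemma 2 applies to every matrix.

(c) $\|(A^{\rm LS}-A)X\|\le\sigma\sqrt{c_2L}$.

(d) $\|\mathbf N\|^2\lesssim\sigma^2T(M+d^2+u)$.

*Proof.* For (a), use (17) with $G=e_1v'C^{-1/2}$ and $\gamma=\pm\sqrt{L/T}/\nu$. Take a union bound over $m$ and over $v$ in a $1/4$-net of the sphere.

Proposition 3, the same net and (8) give

$$
\|EW_j'(W_jW_j'+\lambda TI)^{-1/2}\|\lesssim\sigma\sqrt L.
$$

Both statements hold outside an event of total probability $\delta$. The last display and (8) yield the inequality in (b). It follows that $|\langle GE,GW_3\rangle|\le\sqrt{c_2\nu L/T}\|G\|_m^2\le\|G\|_m^2/40$. Lemma 2 now gives $XX'+\lambda TI\preceq10XX'$. Since $\|(A^{\rm LS}-A)X\|=\|EX'(XX')^{-1/2}\|$, part (c) follows.

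For (d), fix $B$ with $\|B\|_F=1$ and a unit vector $w\in\mathbb R^M$. Then

$$
\sum_mw_m\langle B,N_m\rangle=\sum_m\langle E_m^+,w_mBC^{-1/2}E_m^-\rangle.
$$

Under (a), $\sum_mw_m^2\|BC^{-1/2}E_m^-\|_F^2\le2T$. By Proposition 2, the probability that (a) holds and the displayed sum exceeds $2\sigma\sqrt{Ty}$ is at most $e^{-y}$. A union bound over $1/4$-nets for $B$ and $w$ proves (d). ∎

### 5.4 Estimation error

Work on the events of Lemmas 1 and 4, whose intersection with $\mathcal G$ has probability at least $1-4\delta$. By (11) and Lemma 1,

$$
\mathcal J(\check\Theta)\le\mathcal J(\Theta^*)\le20\sigma^2\Lambda.
$$

Choose $U$ containing all $A_m$, $\check\Theta_m$ and $\widehat A_m$. Set

$$
P_m=\|\check\Theta_m-A_m\|_m^2/\sigma^2,\qquad q_m=P_m+\xi_m(U).
$$

Taking $\Phi=\Theta^*$ in (3) and using (11) gives $\sum_m(P_m-400\xi_m(U)-800s_0)_+\le400\Lambda$. Together with Lemma 1, this yields

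$$
\sum_m(q_m-1201s_0)_+\le801\Lambda. \tag{14}
$$

We next verify Lemma 3 for $F_m=\widehat A_m-A_m$, with $\beta$ a universal multiple of $\min\{q_m,L\}$. By Lemma 4(c), $A_m$ belongs to the set onto which we project. Hence

$$
\|G_mX_m\|_F^2\le\sigma^2P_m,\qquad \|G_mX_m\|^2\le9c_2\sigma^2L,\qquad \|G_m\|_m^2\le10\sigma^2P_m.
$$

Lemma 4(b) bounds both inner products in Lemma 3 with $\beta=c_2L$. If the projection leaves $\check\Theta_m$ unchanged, then $F_m,G_m\in U$, so they are also bounded with $\beta=\xi_m(U)$. If it moves $\check\Theta_m$, then $\|(\check\Theta_m-A_m)X_m\|>\sigma\sqrt{c_2L}$, so $\min\{q_m,L\}=L$. The hypotheses hold in either case.

Sum (12) over $m$. The left side is nonpositive by the definition of $\widehat A_m$. The matrices $F_mC^{1/2}$ span a space of dimension at most $2k$, so

$$
\sum_m\langle E_m^+,F_mE_m^-\rangle=\sum_m\langle F_mC^{1/2},N_m\rangle\le\sqrt{2k}\,\|\mathbf N\|\Big(\sum_m\|F_m\|_C^2\Big)^{1/2}.
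$$

Using Lemma 4(d), we obtain

$$
T\sum_m\|F_m\|_C^2\lesssim\sigma^2k(M+d^2+u)+\frac{\nu\sigma^2}{T}\sum_mq_m\min\{q_m,L\}.
$$

The function $q\mapsto q\min\{q,L\}$ is increasing and $2L$-Lipschitz on $[0,\infty)$. By (14), the last sum is $O(Mk\ell\min\{k\ell,L\}+L\Lambda)$. Divide by $\lambda MT$. Since $\nu L\le T$, the part $M/\kappa+u$ of $\Lambda$ is absorbed by the first term of (6). This proves Theorem 1. ∎

## 6. Proof of Theorem 2

Let $r=c_4(k+\log(1/\epsilon))$, so that $r\lesssim k\ell$. Call system $m$ *regular for $U$* if $\xi_m(U)\le2s_0$ and every $G\in U$ is balanced and satisfies

$$
|\langle E^+,GE^-\rangle|\le8\sigma\sqrt{rT}\|G\|_C.
$$

**Lemma 5.** With probability at least $1-3\delta$, every $U$ has at most $n_0=O(\epsilon M+d^2\ell+u)$ irregular systems.

*Proof.* By Lemma 1, at most $\Lambda/s_0\lesssim d^2+\epsilon M+u$ systems have $\xi_m(U)>2s_0$.

Fix $U_0\in\mathcal U$ and a $1/4$-net of its unit sphere in the norm $\|\cdot\|_C$. For each net point $G$, consider six variables. Four are given by (17) with $\gamma=\pm\sqrt{r/T}/\nu$ and $n\in\{T-1,T\}$. The other two are

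$$
\exp\Big\{\pm\sqrt{r/T}\,\langle E^+,GE^-\rangle/\sigma-r\|GE^-\|_F^2/(2T)\Big\}.
$$

Say that a system fails if any of its variables exceeds $e^r$. By Proposition 2, for an integer $n_1\ge\epsilon M$, the probability of at least $n_1$ failures is at most

$$
\big((e/\epsilon)\cdot6\cdot12^{3k}e^{-r}\big)^{n_1}\le e^{-kn_1},
$$

provided $c_4$ is large. Some $n_1=O(\epsilon M+d^2\ell+u)$ makes the union bound over $\mathcal U$ at most $\delta$.

Suppose a system does not fail. By Proposition 1, for every $G\in U_0$ with $\|G\|_C=1$, both $\|GE\|_F^2$ and $\|GE^-\|_F^2$ are within $O(\nu\sqrt{rT})\le T/10$ of $T$. Moreover, $|\langle E^+,GE^-\rangle|\le4\sigma\sqrt{rT}$.

Finally, on $\mathcal G$, the map (10) changes each of $T\|G\|_C^2$, $\|GE\|_F^2$ and $\|GE^-\|_F^2$ by at most $2\|G\|_C^2$. It changes $\langle E^+,GE^-\rangle$ by at most $\sigma\|G\|_C$. Since $T\ge c_0$, the required inequalities pass from $U_0$ to $U$. ∎

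For a regular system and $G\in U$, we have $|\langle GE,GW_3\rangle|\le\sqrt{2\nu s_0/T}\|G\|_m^2$. Lemma 2 therefore gives

$$
\mathcal L_m(A+G)-\mathcal L_m(A)\ge\|G\|_m^2/20-s.
$$

Thus the first counting criterion is at most $n_0$ at $\Theta^*$, and hence also at its minimizer. Comparing that minimizer with $\Theta^*$ shows that all but $2n_0$ systems satisfy $\|G_m\|_m^2\le40s=1600\sigma^2s_0$.

Now take any $\Phi\in\mathcal R_k$, and a subspace $U$ containing all $A_m$, $\bar A_m$ and $\Phi_m$. For all but $3n_0$ systems, the preceding bound holds and the system is regular for $U$. For these, Lemma 3 with $\beta=1600s_0$ gives, if $c_3$ is large,

$$
\widetilde{\mathcal L}_m(\Phi_m)-\widetilde{\mathcal L}_m(A_m)\ge\frac T{16}\|\Phi_m-A_m\|_C^2-\tilde s.
$$

The second counting criterion is therefore at most $3n_0$ at $\Theta^*$ and at its minimizer. Comparing the two once more, all but $6n_0$ systems satisfy $\lambda T\|\widehat A_m-A_m\|_F^2\le32\tilde s$. ∎

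## 7. Proof of Theorem 3

### 7.1 The first-order terms

Take $C=I$ and zero initial states. Fix $n$ matrix positions, and suppose $T\ge\min\{n,d\}$. Let $\mathcal S$ consist of the matrices with entries $\pm1$ in these positions, zeros elsewhere, and spectral norm at most $c_5\sqrt{\min\{n,d\}}$, where $c_5\ge1$.

If $n\le d$, every sign pattern qualifies. Otherwise at least half do when $c_5$ is large, because a $d\times d$ matrix with independent centered entries in $[-1,1]$ has expected norm $O(\sqrt d)$ [21, Section 4.4]. In both cases $|\mathcal S|\ge2^{n/2}$.

Draw $S$ uniformly from $\mathcal S$, and set $A=\alpha S$ with $\alpha=1/(4c_5\sqrt T)$. Then $\|A\|\le1/4$. The mutual information between $S$ and the trajectory is at most

$$
\max_S\operatorname{KL}(\mathbb P_A\,\|\,\mathbb P_0)=\max_S\tfrac12\sum_{t<T}\mathbb E\|Ax(t)\|^2\le T\alpha^2n\le n/16.
$$

Let $f$ be the expected fraction of signs that an estimator gets wrong. The coordinatewise Fano inequality gives $n\,h_2(f)\ge\log|\mathcal S|-n/16$, where $h_2$ is binary entropy in nats. Hence $f\ge1/20$. Each wrong sign costs at least $\alpha^2$ in squared error.

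For (a), take $n=k$ and draw all $M$ matrices independently on the same positions. For (b), take $n=d^2$, draw $k$ matrices independently, and set the rest to zero. In both cases the other trajectories carry no information about a given matrix. The overall fraction of wrong signs thus has mean at least $1/20$, and is at least $1/40$ with probability at least $1/40$. On that event, a fraction at least $1/80$ of the drawn systems have at least $n/80$ wrong signs. Fixing a suitable realization of the matrices proves (a) and (b).

### 7.2 The second-order term

We construct two families of systems whose $(1,1)$ entries differ, but whose trajectories are nearly indistinguishable.

*Construction.* Let $p=\min\{k-1,\lfloor(d-1)/2\rfloor\}\ge\min\{k,d\}/4$ and $a=1+\rho/T$. Let $O$ be a real orthogonal $p\times p$ matrix with eigenvalues

$$
\exp\{2\pi i(j-(p+1)/2)/(3p)\},\qquad j=1,\dots,p.
$$

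Choose a real unit vector $b$ whose coordinates in a unitary eigenbasis all have modulus $p^{-1/2}$. Then $\operatorname{tr}O\ge p/2$, and summing roots of unity gives $\sum_{t=1}^{3p}O^{-t}bb'O^t=3I$. Define

$$
\Gamma=aO,\quad \Pi=\sum_{t\ge1}\Gamma^{-t}bb'(\Gamma')^{-t},\quad g=-\Pi^{-1}\Gamma^{-1}b,\quad \theta=g'b.
$$

Since $6p\rho\le T$, we have $\Pi\succeq3a^{-6p}I\succeq I$, so $\|g\|\le1$. Also $\operatorname{tr}\Pi=(a^2-1)^{-1}\le T/2$. The identity $bb'=\Gamma\Pi\Gamma'-\Pi$ gives

$$
\Gamma+bg'=\Pi(\Gamma')^{-1}\Pi^{-1}. \tag{15}
$$

Taking traces, $|\theta|=(a-a^{-1})\operatorname{tr}O\ge p\rho/(2T)$.

Put $K^2=50MT^3e^{2\rho}$ and $\tau^2=a^{-2p}\in[1/2,1]$. For $z\in\mathbb R^p$, define

$$
A^\circ=\begin{pmatrix}0&0&0\\Kb&\Gamma&0\\0&0&\Gamma'\end{pmatrix},\qquad
A(z)=\begin{pmatrix}\theta&g'\Gamma/K&z'/K\\Kb&\Gamma&0\\0&0&\Gamma'\end{pmatrix},
$$

padded with zeros to dimension $d$. All systems start at $(0,0,Kg)$. In the null model, $A_m=A^\circ$ and $C=I$. In the alternative, $A_m=A(z_m)$ and $C=\operatorname{diag}(\tau^2,1,\dots,1)$. Both satisfy Assumption 2, since $p+1\le k$.

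*Indistinguishability.* Under the null, write the three state blocks as $(y_t,f_t,h_t)$. The variables $y_1,y_2,\dots$ are independent standard Gaussians. Define

$$
v_t=-\sum_{j\ge0}\Gamma^{-j-1}by_{t+j}\sim N(0,\Pi),\qquad\text{so that}\qquad v_{t+1}=\Gamma v_t+by_t.
$$

Conditioning on $(v_1,y_1,\dots,y_t)$ is equivalent to conditioning on $(v_{t+1},y_1,\dots,y_t)$. The pair $(y_{t+1},v_{t+1})$ is independent of $y_1,\dots,y_t$ and of the noise in the other coordinates. Hence, given $v_1$ and the trajectory up to time $t$, the variable $y_{t+1}$ is Gaussian with mean $g'v_{t+1}$ and variance

$$
1-b'(\Pi+bb')^{-1}b=\frac{\det\Pi}{\det(\Gamma\Pi\Gamma')}=\tau^2.
$$

Write

$$
f_t=K\sum_{j=1}^{t-1}\Gamma^{t-1-j}by_j+\tilde f_t,\qquad h_t=K(\Gamma')^tg+\tilde h_t.
$$

The accumulated noises $\tilde f_t,\tilde h_t$ are centered, independent of each other and of $v_1$, and have covariances at most $Te^{2\rho}I$. The first coordinate of $A(v_1)x(t)$ equals

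$$
g'v_{t+1}+K^{-1}(g'\Gamma\tilde f_t+v_1'\tilde h_t).
$$

Compare the law of $v_1$ and the null trajectory with the law of $z\sim N(0,\Pi)$ and the alternative trajectory. Their one-step conditional laws differ only by this shift of the mean. By the chain rule, their Kullback–Leibler divergence is at most

$$
\frac{T}{2\tau^2K^2}(a^2+\operatorname{tr}\Pi)Te^{2\rho}\le\frac1{50M}.
$$

Draw $z_1,\dots,z_M$ independently. By Pinsker's inequality, the two laws of all observations are within $0.1$ in total variation.

Let $\mathcal A$ be the event that at least half of the estimated $(1,1)$ entries have magnitude at least $|\theta|/2$. If $\mathcal A$ has null probability at least $0.4$, the null model proves (c). Otherwise, its complement has probability at least $0.5$ under the mixture. Markov's inequality gives $\sum_m\|z_m\|^2\le5MT$ with probability at least $0.9$. So, for some fixed $(z_m)$ satisfying this bound, $\mathcal A$ fails with probability at least $0.4$. When it fails, at least half of the systems have squared error at least $\theta^2/4$.

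*Growth.* The upper-left $(p+1)\times(p+1)$ block of $A(z)$ is $\binom{g'/K}{I}(Kb,\ \Gamma)$. Multiplying these factors in reverse order gives (15). Thus the block has spectral radius $1/a$, and its powers have norm $O(KT)$. Since $\|z_m\|\le K$, block triangularity gives $\|A(z_m)^t\|\lesssim KT^2e^\rho$ for $t\le T$. The same bound holds for $A^\circ$. All spectral radii equal $a$, and (2) gives $\ell\lesssim\rho+\log(MdT/\delta)$. ∎

## 8. Proof of Theorem 4

(a) Work on the event of Lemma 4, whose proof does not use Assumption 2. Here $G=A-A^{\rm LS}$, so $\|H\|\lesssim\sigma\sqrt L$ and $\|G\|_m\lesssim\sigma\sqrt{dL}$. By (5) and Lemma 4(a), the matrix $\Omega=T^{-1}C^{-1/2}ZZ'C^{-1/2}$ satisfies $\|\Omega-I\|\lesssim\nu\sqrt{L/T}$, which is at most $1/2$ for large $c_0$. In particular, $\|Z\|\lesssim\sigma\sqrt T$.

Each of the four terms of $R$ in (13) then has Frobenius norm $O(\sqrt\nu\,\sigma\sqrt L\|G\|_m)$. Moreover, (13) gives

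$$
\widetilde A_m-A_m=T^{-1}N_mC^{-1/2}+B_m,\qquad B_m=T^{-1}N_m(\Omega_m^{-1}-I)C^{-1/2}+R_m(Z_mZ_m')^{-1}.
$$

By Lemma 4(d),

$$
\sum_m\|N_m\|_F^2\le\min\{M,d^2\}\|\mathbf N\|^2\lesssim\sigma^2TMdL.
$$

It follows that $\sum_m\|B_m\|_F^2\lesssim\nu^3MdL^2/T^2$.

Identify tuples with $d^2\times M$ matrices, and let $\Theta^{(k)}\in\mathcal R_k$ attain $\bar\zeta$. The optimality of the truncated decomposition gives

$$
\|\widehat\Theta-\Theta^{(k)}\|_F^2\le2\langle\widehat\Theta-\Theta^{(k)},\widetilde\Theta-\Theta^{(k)}\rangle.
$$

Since $\widehat\Theta-\Theta^{(k)}$ has rank at most $2k$,

$$
\|\widehat\Theta-\Theta^*\|_F\le3\bar\zeta+\frac{2\sqrt{2k}\,\|\mathbf N\|}{\sqrt\lambda\,T}+2\Big(\sum_m\|B_m\|_F^2\Big)^{1/2}.
$$

Squaring and dividing by $M$ proves (a).

(b) Use Section 7.2 with $\rho=1$ and $p=\lfloor(d-1)/2\rfloor$. The null tuple belongs to $\mathcal R_1$. Approximating every $A(z_m)$ by $A(0)$ shows that the alternative has $\bar\zeta^2\le5MT/K^2\le T^{-2}$. ∎

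## 9. Auxiliary Probabilistic Inequalities

**Proposition 1** ([21, Chapter 4]). For $0<\varepsilon\le1$, every subset of the unit ball of a $q$-dimensional normed space contains an $\varepsilon$-net of size at most $(3/\varepsilon)^q$. On a Euclidean unit sphere, the supremum of the absolute value of a linear or quadratic form is at most twice its maximum over a $1/4$-net.

**Proposition 2.** Let $w_m(t)$ be $\mathcal F_{t-1}$-measurable. Fix $G$ with $\|G\|_C=1$, $n\le T$ and $|\gamma|\le1/(c_6\nu)$. Under Assumption 1, the variables

$$
\exp\sum_{t\le T}\Big\{\langle\eta_m(t),w_m(t)\rangle/\sigma-\|w_m(t)\|^2/2\Big\} \tag{16}
$$

and

$$
\exp\Big\{\gamma\sum_{t\le n}(\|G\eta_m(t)\|^2-1)-c_6\gamma^2\nu^2T\Big\} \tag{17}
$$

have mean at most one. So does any product of such variables belonging to distinct systems.

*Proof.* Summing over the rows of $G$ shows that $\|G\eta_m(t)\|^2$ has conditional sub-exponential norm $O(\sigma^2\|G\|_F^2)=O(\nu)$. Its conditional mean is one. Its centered conditional moment generating function is therefore at most $e^{c_6\gamma^2\nu^2}$ in the stated range [21, Section 2.7]. Thus each one-step factor in (16) and (17) has conditional mean at most one. Use conditional independence across systems and iterate over $t$. ∎

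**Proposition 3** ([19, Theorem 1]). Suppose that the $t$-th column of $W\in\mathbb R^{d\times T}$ is $\mathcal F_{t-1}$-measurable, and let $V=WW'+\lambda TI$. For a fixed unit vector $v$, with probability at least $1-\delta_0$,

$$
\|V^{-1/2}WE_m'v\|^2\le\sigma^2\log\det(V/(\lambda T))+2\sigma^2\log(1/\delta_0).
$$

## 10. Concluding Remarks

State growth affects the error of joint learning only at second order. With many systems and $k\le d$, its exact effect is given by (7).

Several questions remain open. We have not matched the second-order term of (6) for $k\gg d$ or for few systems. The examples establishing (7) have $\rho\asymp\log\kappa$, so a smaller second-order term may be possible when $\rho$ is fixed. The second-order terms in Theorem 4(a) and (b) differ by a factor of order $d\ell^2$. Finally, the estimators of Theorems 1 and 2 require upper bounds on the noise and growth parameters and, like that of [1], solve non-convex problems. We claim polynomial running time only for the estimator of Theorem 4.
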